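# An Exponential Lower Bound for Washburn's Allocation Methods with Four Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Washburn's two finite methods for allocating m resources to n regions pivot between forests, and his programs choose the entering edge by a largest-ratio rule. We show that with this rule, his starting basis and exact arithmetic, both methods can need more than $2^{m/4}$ pivots on a random search problem with only four regions. In the same setting it is NP-hard to decide whether a given edge ever enters the basis. With two regions, a nondegenerate run on generic data takes fewer than 6m pivots.

## 1. Introduction

Our subject is the number of pivots needed to solve the allocation problem P1:

$$\text{minimize } f(y_1,\ldots,y_n)$$

$$\text{subject to}\quad \sum_{i=1}^m E(i,j)x_{ij}=y_j,\qquad \sum_{j=1}^n x_{ij}=b_i,\qquad x_{ij}\ge 0.$$

Here $b_i>0$ and $E(i,j)\ge0$. The rows i are resources, the columns j are regions, and the numbers $y_j$ are called potentials. Except in Theorem 5, the objective is

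$$f(y)=\sum_{j=1}^n \exp(-y_j). \tag{1}$$

Up to a constant factor, (1) is the probability that random search misses a target equally likely to be in each region.

Washburn (1989; see also 1995) solves P1 by Manifold suboptimization and by an Extended Simplex Method, programmed as MANIFO and SIMPLX. Both programs bring in the edge with the largest ratio $\mu_jE(i,j)/\lambda_i$, where $\lambda$ and $\mu$ are the current multipliers. The report bounds the number of pivots by the number of bases, which is exponential in m. Its experiments on random problems suggest much better behavior: about $1.4\,m\sqrt n$ logarithms and exponentials per problem.

One might therefore hope for a polynomial bound, at least when n is fixed. The feasible potentials then form a Minkowski sum of m simplices in fixed dimension, which has polynomially many vertices (Gritzmann and Sturmfels (1993)). In the linear analogue, transportation polytopes with one side fixed have polynomial monotone diameter (Blanchard, De Loera, and Louveaux (2020)).

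We show that the two programs have no such bound. All of our results concern the largest-ratio rule in exact arithmetic.

- With n=4 and rational data of O(m) bits each, both methods can take more than $2^{m/4}$ pivots from Washburn's starting basis (Theorem 3). For each fixed $n\ge4$, counting bases thus gives the right worst-case bound for nondegenerate runs, up to a constant factor in the exponent.
- With n=4 and that starting basis, it is NP-hard to predict whether a given edge will enter (Theorem 4).
- With n=2, positive generic coefficients and no repeated basis, fewer than 6m pivots occur (Theorem 5).

Exponential examples go back to Klee and Minty (1972) for linear programs and Zadeh (1973) for networks. For convex minimization, De Loera, Haddock, and Rademacher (2018) and Disser and Mosis (2026) give such examples for Wolfe's method. In those examples the dimension of the objective grows, and in the transportation form of Zadeh's networks both sides grow. Bach, Disser, Huiberts, and Mosis (2025) need an objective of only two variables, but they maximize it over a polytope whose planar projection has exponentially many vertices. Our example minimizes one fixed convex function of four variables over a polytope with polynomially many vertices.

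Most of our pivots move a whole resource from one region to another. They resemble the best responses in load balancing studied by Even-Dar, Kesselman, and Mansour (2007). Rohwedder, Safari, and Vredeveld (2024) obtain exponentially long improving sequences on two machines, using exchanges of three jobs chosen by an adversary. Here the rule forces every choice. The idea behind Theorem 4, perturbing a counter so that it tests subset sums, is due to Disser and Skutella (2013).

## 2. Bases and Pivots

We first recall what is needed from Washburn (1989). A **basis** is a forest on the rows and columns that covers every row and uses only edges with $E(i,j)>0$. Its **basic solution** minimizes f when nonbasic allocations are held at 0 and the sign constraints are dropped. For the objective (1), the multipliers are $\mu_j=\exp(-y_j)$ and $\lambda_i=\mu_jE(i,j)$ on basic edges.

**Definition:** The **cost** of an edge with $E(i,j)>0$ is
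$$c(i,j)=y_j-\ln E(i,j).$$
In a basic solution, all basic edges of row i have the same cost, $-\ln\lambda_i$. The **gain** of a nonbasic edge (i,j) is this common cost minus $c(i,j)$.

The gain is the logarithm of $\mu_jE(i,j)/\lambda_i$. Each pivot therefore brings in the edge (I,J) of largest gain, provided that gain is positive. The starting basis joins row i to the column congruent to i modulo n.

**MANIFO** adds (I,J) to the basis. If a cycle forms, it shifts allocation around the cycle, holding every potential except $y_J$ fixed, and deletes the first edge whose allocation vanishes. It then computes the basic solution. While that solution has negative allocations, it deletes one of the offending edges by a ratio test and recomputes.

**SIMPLX** increases $x_{IJ}$ continuously while the basic edges within each row keep equal costs. It deletes each edge whose allocation reaches 0, and inserts (I,J) when its gain reaches 0. If row I loses its last old edge first, then $x_{IJ}=b_I$ and (I,J) is inserted at that point. The report leaves this last case implicit, but every basis must cover row I.

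A row with one basic edge is **at** the corresponding column. A row with more than one is **split**.

**Theorem 1:** Suppose no row is split, row I is at column K, and (I,J) enters. Let d be the value that $c(I,K)-c(I,J)$ would have if all of $b_I$ were moved to J.

a) If $d>0$, both methods replace (I,K) by (I,J).

b) If $d<0$, both methods add (I,J) and delete nothing.

**Proof:** No cycle forms, and only $x_{IK}$ and $x_{IJ}$ change. The difference $c(I,K)-c(I,J)$ is a decreasing affine function of $x_{IJ}$ that is positive at 0. Its root gives the basic solution of the enlarged forest.

If $d<0$, the root is below $b_I$ and both methods stop there. If $d>0$, the root exceeds $b_I$. Then $x_{IK}$ is the only negative allocation in MANIFO, and the only allocation driven to 0 in SIMPLX. QED

## 3. A Problem with Four Columns

Call the columns A, B, C, D, in that order. Fix integers $L\ge2$ and $M\ge20L$. Let q be the reciprocal of an integer, with $|\ln q+M|\le0.01$. The data are in Table 1. The rows are numbered in the order $P_1,Q_1,R_1,S_1,\ldots,P_L,Q_L,R_L,S_L$, followed by the other six as listed.

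**Table 1. Problem data** ($1\le k\le L$)

| row | b | A | B | C | D |
|---|---|---|---|---|---|
| $P_k$ | $12\cdot2^kM$ | $2^kq$ | 1 | 0 | $2^{-k}q^2$ |
| $Q_k$ | $12\cdot2^kM$ | 1 | $2^kq^4$ | $2^{-k}q^5$ | 0 |
| $R_k$ | $12\cdot2^kM$ | 0 | $2^{-k}q^2$ | $2^kq$ | 1 |
| $S_k$ | $12\cdot2^kM$ | $2^{-k}q^5$ | 0 | 1 | $2^kq^4$ |
| $F_A$ | 10M | 1 | 0 | 0 | 0 |
| $F_B$ | 5M | 0 | 1 | 0 | 0 |
| $F_C$ | 22M | 0 | 0 | 1 | 0 |
| $F_D$ | 17M | 0 | 0 | 0 | 1 |
| U | M | 5 | 0 | 0 | 7 |
| W | M | 0 | 7 | 5 | 0 |

Two modifications are allowed for later use. First, up to four **filler** rows may be appended. A filler has $b=q$, coefficient 1 in its starting column, and coefficient 0 elsewhere. Second, the amounts b of $Q_k$ and $S_k$ may both be increased by $\epsilon_k\ge0$, where $\sum_k\epsilon_k\le0.01$.

The F rows and the fillers never move. The other rows are invariant under the **reflection**
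$$A\leftrightarrow C,\quad B\leftrightarrow D,\quad P_k\leftrightarrow R_k,\quad Q_k\leftrightarrow S_k,\quad U\leftrightarrow W.$$

**Definition:** An unsplit row of family P, Q, R or S is **on** if it is at the column where its coefficient is 1. Otherwise it is **off**.

Rows that are off contribute almost nothing to the potentials. In any feasible allocation, the fillers and the edges whose coefficients involve q together contribute at most
$$100M4^Le^{-M}\le e^{-M/2}. \tag{2}$$
This holds because the four families have total amount below $96M2^L$, and each coefficient involving q is at most $2^Lq$. The inequality in (2) follows from $4^L\le e^{M/10}$ and $100M\le e^{M/4}$.

We can therefore follow the methods in integer arithmetic.

**Definition:** When no row is split, the **level** of column j is the integer obtained from $y_j/M$ by omitting the $\epsilon_k$ and the contributions bounded in (2). The **penalty** of an edge is the exponent of q in its coefficient, which is 0 for the coefficients 1, 5 and 7. Its **rounded cost** is the level of its column plus its penalty. **Rounded gains** are computed from rounded costs.

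One kind of split basis will occur, together with its reflection. In it a single row $R_k$ is split between C and D. The levels of A, B and C are then defined as before. Since $y_D=y_C-\ln(2^kq)$, we define the level of D to be that of C plus 1.

Writing each column's name for its level, the rounded costs are

$$\begin{aligned}P&:\ A+1,\ B,\ D+2 &\qquad Q&:\ A,\ B+4,\ C+5 &\qquad U&:\ A,\ D\\ R&:\ B+2,\ C+1,\ D & S&:\ A+5,\ C,\ D+4 & W&:\ B,\ C.\end{aligned}\tag{3}$$

Each potential is within $L+1$ of M times its level, and each $-\ln E(i,j)$ is within L of M times its penalty. A difference of two costs is therefore within $4L+2\le M/4$ of M times its rounded value. This gives the first of two selection rules.

G1) A nonzero rounded cost difference has the sign of the true difference. Of two edges with different rounded gains, the one with the larger rounded gain has the larger gain.

G2) Among unsplit rows of one family, the smallest index has the largest gain for each of these moves: R from C to D, S from D to C, R from D to B, and S from C to A.

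To see G2, note that gains between the same two columns are ordered by the quotient of the new coefficient by the old. In all four cases this quotient is proportional to $2^{-k}$.

## 4. The Sequence of Pivots

The pairs $(P_k,Q_k)$ are the bits of one binary counter, and the pairs $(R_k,S_k)$ are the bits of another. The counters advance in turn.

Switching on a bit raises two potentials far above the other two. The lower bits of that counter then leave for the other two columns, where they are off. Before they leave, U and W tilt those columns first one way and then the other. These tilts send the other counter's displaced rows back without switching them on, so they can be used again.

**Definition:** A basis with no split row is **CD-ready with base z** if:

1) The levels of A, B, C, D are $z+10,\ z+5,\ z+3,\ z$.
2) U is at D and W is at C.
3) For every k, $P_k$ is on exactly when $Q_k$ is, and $R_k$ is on exactly when $S_k$ is.
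4) Among rows that are off, each P is at D, each Q is at B or C, each R is at C, and each S is at D.

A basis is **AB-ready** if it satisfies the reflected conditions. The **AB count** is the sum of $2^{k-1}$ over the rows $P_k$ that are on. The **CD count** is defined in the same way from the $R_k$.

**Theorem 2:** Suppose the basis is CD-ready with base z, and the CD count is below $2^L-1$. Then both methods pass through the same feasible bases and, after at least four pivots, reach an AB-ready basis with base $z+12$. The CD count increases by 1 and the AB count is unchanged. The reflected statement also holds.

**Proof:** Let k be the smallest index for which $R_k$ is off, and put $h=12\cdot2^k\ge24$. We show that the pivots are those of Table 2, which we call a **CD round**.

Steps 3, 5 and 7 take one pivot for each row concerned, and may be empty. The pair of steps 8 and 9 is performed for $j=1,\ldots,k-1$, with
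$$t=h+24-12\cdot2^j,\qquad u=t-12\cdot2^j.$$
Thus t begins at h, each u is the next t, and the last u is 24. In these steps $u\ge24$ and $t\ge u+24$.

**Table 2. A CD round.** Levels are taken before the step, with z subtracted. The six middle columns are upper bounds on the rounded gains.

| step | levels A, B, C, D | P | Q | R | S | U | W | move |
|---|---|---|---|---|---|---|---|---|
| 1 | 10, 5, 3, 0 | 3 | 2 | **4** | 1 | −10 | −2 | $R_k$: C→D |
| 2 | 10, 5, 3, 4 | 1 | 2 | 0 | **5** | −6 | −2 | $S_k$: D→C |
| 3 | 10, 5, h+3, h | h−3 | **h−1** | h−3 | h−11 | h−10 | h−2 | each Q at C: C→B |
| 4 | 10, 5, h+3, h | h−3 | 1 | h−3 | h−11 | h−10 | **h−2** | W: C→B |
| 5 | 10, 12, h−2, h | **h−9** | 6 | h−14 | h−11 | h−10 | 14−h | each P at D: D→A |
| 6 | 10, 12, h−2, h | 1 | 6 | h−14 | h−11 | **h−10** | 14−h | U: D→A |
| 7 | 15, 12, h−2, h−7 | 4 | 1 | **h−15** | h−22 | 22−h | 14−h | each R at C: C→B |
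| 8 | 15, 12, t−2, t−7 | 4 | 1 | **t−21** | t−22 | 22−t | 14−t | $R_j$: D→B |
| 9 | 15, 12, t−2, u−7 | 4 | 1 | u−21 | **t−22** | 22−u | 14−t | $S_j$: C→A |

*The entering edges.* Each bound comes from (3). Take the most costly column that the family can occupy at that step, and subtract the least rounded cost of its other columns. The possible positions follow from the definition of readiness and the preceding moves. For example, in step 3 the rounded costs of Q at A, B, C are 10, 9, $h+8$, which gives $h-1$. In step 4 no Q remains at C, and the bound is $10-9=1$.

In every line the bold entry is positive and strictly largest. It is attained exactly by the rows of that family moving between the two indicated columns. By G1, one of those edges enters. In steps 1, 2, 8 and 9, G2 selects the stated row. In steps 3, 5 and 7 the candidates have distinct coefficient quotients, so there are no ties.

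*Step 1.* Moving all of $R_k$ would raise D to level h, so the number d of Theorem 1 has rounded value $4-h<0$. Hence $R_k$ becomes split and D rises to level 4. The allocation a of $R_k$ to D equals the rise in $y_D$, so $3M<a<5M$.

*Step 2.* The edge $(S_k,C)$ closes a cycle through $R_k$. Let $x^*$ be the allocation in which $R_k$ and $S_k$ are both on and all other rows are unchanged. Its levels are $10,5,h+3,h$. At $x^*$,
$$c(R_k,C)-c(R_k,D)>0\quad\text{and}\quad c(S_k,D)-c(S_k,C)>0, \tag{4}$$
because the rounded differences are 4 and 1. We claim that both methods end the pivot at $x^*$.

MANIFO shifts $S_k$ from D to C and holds $y_D$ fixed by shifting $R_k$ from C to D. By (2), moving all of $S_k$ takes less than one unit of $R_k$, while $hM-a>19M$ units are available. So $(S_k,D)$ is deleted. The next basic solution equalizes the two costs of $R_k$. By the first inequality in (4), its allocation on $(R_k,C)$ is negative. No other allocation is negative, so that edge is deleted, leaving $x^*$.

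SIMPLX increases the allocation $\Delta$ on $(S_k,C)$ while $y_D-y_C$ stays fixed. By (2), the allocation on $(R_k,D)$ stays within 1 of $a+\Delta$. The allocation on $(R_k,C)$ therefore vanishes while $\Delta\le hM-a+1<hM$, before $S_k$ is exhausted. After that edge is deleted, only $S_k$ moves. Its gain decreases, but by (4) it is still positive at $x^*$. So $(S_k,D)$ is also deleted, and the claim follows.

*Steps 3 through 9.* No row is split. The rounded values of d in these seven steps are
$$h-1,\quad h-14,\quad h-9,\quad h-22,\quad h-15,\quad u-21,\quad u-22.$$
All are positive, so by Theorem 1 each row moves entirely. The levels then change as shown in the table.

At the end the levels are $15,12,22,17$, also when $k=1$. These are the reflected levels $3,0,10,5$ increased by 12. U is at A and W is at B. Among rows that are off, each R is at B, each S is at D or A, each P is at A, and each Q is at B. The basis is therefore AB-ready.

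Bit k of the CD counter has been switched on and bits $1,\ldots,k-1$ have been switched off. No P or Q has been switched on or off. The reflected argument describes an **AB round**. QED

**Theorem 3:** For every $m\ge14$ there is an instance of P1 with four columns, objective (1), and rational data of O(m) bits each, with the following property. Started from Washburn's basis and using the largest-ratio rule, MANIFO and SIMPLX each perform more than $2^{m/4}$ pivots that strictly decrease f.

**Proof:** Take $L=\lfloor(m-6)/4\rfloor$, $M=20L$ and $\epsilon_k=0$. Add at most three fillers to obtain m rows.

The starting basis puts the families P, Q, R, S at A, B, C, D respectively, so all are off. It puts U at A and W at B. The levels are $15,12,22,17$. Line 7 of Table 2 applies with $h=24$, and the first L pivots move the rows $R_k$ to B. The basis is then AB-ready with base 12 and both counts 0.

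By Theorem 2, AB and CD rounds alternate until both counts equal $2^L-1$. Every pivot in these rounds moves a positive amount at a positive gain, so it strictly decreases f. The number of these pivots is at least
$$8(2^L-1)\ge6\cdot2^L>2^{L+9/4}\ge2^{m/4}.$$
QED

The methods also remain far from optimal for exponentially long. After r rounds the smallest level is $12(r+1)$, so $-\ln f$ is within 3 of $12(r+1)M$. Compare $r=2^L-2$ with $r=2^{L+1}-2$. It follows that after $4(2^L-2)$ pivots, f still exceeds the square root of its minimum.

## 5. Predicting the Entering Edges

The counters run through all subsets of $\{1,\ldots,L\}$. One more movable row can test each subset as it appears.

**Theorem 4:** The following problem is NP-hard for each of the two methods. Given an edge and a rational instance of P1 with four columns and objective (1), decide whether the edge ever enters under the largest-ratio rule, starting from Washburn's basis.

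**Proof:** We reduce from Subset Sum, which is NP-complete (Karp (1972)). The question is whether some subset of given positive integers $a_3,\ldots,a_L$ sums to a given integer T, where $1\le T\le\sum a_k$. Put $a_1=a_2=0$, and write $a(X)=\sum_{k\in X}a_k$. Set
$$\eta=\frac1{100\sum a_k},\qquad \epsilon_k=\eta a_k,$$
and choose $M\ge20L$, of order $L+\log\sum a_k$, so that $e^{-M/2}\le\eta/10$.

Append two fillers and then a row Z, which therefore starts at A. Row Z has $b=q$ and rational coefficients $1,\ e^{-\beta},\ 0,\ e^{-\gamma}$, chosen so that
$$\big|\beta-5M-\eta(T-\tfrac12)\big|\le\frac{\eta}{10},\qquad \big|\gamma-\beta-3M-\ln\tfrac75-\eta(T+\tfrac12)\big|\le\frac{\eta}{10}. \tag{5}$$
These data can be computed in polynomial time. We show that (Z,B) enters exactly when some subset sums to T.

The contribution of Z is no larger than that of a filler, so (2) covers it. Give Z the penalties 0, 5, 8 at A, B, D. Then G1 still holds. The rounded costs of Z at A, B, D, with the base subtracted, are as follows.

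| steps | AB round | CD round |
|---|---|---|
| 1 | 3, 5, 13 | 10, 10, 8 |
| 2 | 3, 9, 13 | 10, 10, 12 |
| 3, 4 | h+3, h+5, 13 | 10, 10, h+8 |
| 5, 6 | h−2, h+5, 20 | 10, 17, h+8 |
| 7, 8, 9 | ≥22, ≥22, 20 | 15, 17, ≥25 |

If Z is selected ahead of a move in Table 2, its gain exceeds 1, whereas moving it changes that gain by at most 2q. Provided no row is split, Theorem 1 shows that Z moves entirely to its cheapest column. The round then resumes with the same levels.

Follow the run up to the first entry of (Z,B), if there is one. During the first L pivots Z stays at A. It begins each AB round at A, stays there in steps 1 and 2, and afterwards can move only to D.

In steps 1 through 3 of a CD round, the rounded gain of Z is below the bold entry of Table 2. The same is true in step 4 if Z is at A. If Z is still at D after step 4, it has rounded gain $h-2$ and moves to A at once. It stays there for the rest of the round. Thus Z is never selected while a row is split. During the rounds, (Z,B) can enter only from D, at step 4 of a CD round.

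At that step let X and Y be the sets of indices of the Q rows and the S rows that are on. The AB counter is one round ahead, so $Y=X\cup\{1,\ldots,k-1\}$. With errors of at most $\eta/10$,
$$y_A-y_B=5M+\eta\,a(X),\qquad y_C-y_D=3M+\eta\,a(Y).$$
If Z is at D, the only competitors of (Z,B) are (Z,A) and (W,B). By (5):

- (Z,B) beats (Z,A) exactly when $y_A-y_B>\beta$, that is, when $a(X)\ge T$.
- (Z,B) beats (W,B) exactly when $\gamma-\beta-\ln\frac75>y_C-y_D$, that is, when $a(Y)\le T$.

Since $X\subseteq Y$, entry of (Z,B) implies $a(X)=T$.

Conversely, suppose $X_0\subseteq\{3,\ldots,L\}$ has sum T. Consider the AB round that produces $X=X_0\cup\{2\}$. It has $k=2$, and its step 9 moves $Q_1$ from A to C with gain
$$y_A-y_C+\ln(q^5/2)<y_A-y_C-5M-0.6.$$
At that moment $y_C-y_D\ge3M-\eta/10$. If Z is still at A, then by (5) the edge (Z,D) has gain
$$y_A-y_D-\gamma>y_A-y_C-5M-0.4.$$
So Z is at D when the round ends. In the following CD round $a(X)=a(Y)=T$, and (Z,B) enters.

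It remains to exclude an entry after the last round. Measured from the final base, the levels are then $3,0,10,5$. Every Q is on and U is at A, so by (2) $y_A$ can never rise by more than 1. Since f never increases, $y_B\ge-\ln f$ can never fall more than 3 below M times the base. Hence $y_A-y_B\le3M+5<\beta$ from then on. Column A remains cheaper for Z than column B, and (Z,B) is never selected. QED

## 6. Other Numbers of Columns

For fixed $n>4$, place a filler at each row number that the starting rule assigns to an extra column. The extra columns have no other edges, so the run on A, B, C, D is unchanged and takes $2^{\Omega(m)}$ pivots. On the other hand, a basis consists of one edge per row and at most $n-1$ further edges. There are therefore at most $n^m(mn+1)^{n-1}$ bases. For every fixed $n\ge4$, the worst case over nondegenerate runs is $2^{\Theta(m)}$.

Two columns behave differently.

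**Theorem 5:** Let $n=2$, let every $E(i,j)$ be positive, and suppose the quotients $r_i=E(i,2)/E(i,1)$ are distinct. For any objective to which Washburn's methods apply, a run under the largest-ratio rule that repeats no basis has fewer than 6m pivots.

**Proof:** Number the rows by increasing $r_i$. Let v be the last row joined to column 1, and let w be the first row joined to column 2. If the column in question has no edge, put $v=0$ or $w=m+1$.

For a row i joined to column 1, the ratio of (i,2) is $r_i\mu_2/\mu_1$. This and the symmetric statement show that the entering edge is always (v,2) or (w,1).

Suppose $w<v$. A pivot can neither increase v nor decrease w, so at most $m-1$ such pairs (w,v) occur. While the pair stays the same, the edges (v,1) and (w,2) remain, and no other row gains an edge. A forest on two columns has at most one split row. So at most one of these bases splits a row other than v and w. In the rest, the other rows have fixed positions, and either v, w or neither is split. Each pair thus accounts for at most four bases.

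Once $v\le w$, either possible entering edge preserves that inequality. There are $2m+1$ such bases: $m+1$ with no split row and m with one. The run therefore visits at most $4(m-1)+2m+1<6m$ bases. QED

These results do not conflict with Washburn's measurements on random problems. The amounts $b_i$ in Table 1 are exponentially large, although they have short binary descriptions. A floating point program would have to store the multipliers as logarithms and carry enough digits to follow the run. The lower bound also depends on the entering rule. We have not settled the case of three columns, or the case in which m is fixed and n grows.
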